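# LOG-LIPSCHITZ BEHAVIOR OF SOLUTIONS TO CONVEX MINIMIZATION PROBLEMS WITH PRIMAL AND DUAL QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the finite dimensional convex problem of minimizing $U(x)+V(Ax+y)-\langle p,x\rangle$ and its dual both grow quadratically around their unique solutions, with constants $\mu$ and $\nu$. We construct such a problem whose solution is not Lipschitz in $y$, and we prove that it is the worst possible. A perturbation of $y$ of size $t$ moves the solution by at most $(\kappa/\sqrt{\mu\nu})\,t\log(1/t)+O(t)$, and the best constant is $\kappa=\min_{h>0}(\cosh h)/h=1.5088\ldots$ If the growth is uniform in $(p,y)$, the logarithm remains and the best constant is $1/2$. For semialgebraic data the logarithm disappears, so that uniform primal and dual growth characterizes the pseudo-Lipschitz property. The same characterization holds in an o-minimal structure on the real field exactly when the exponential is not definable in it.

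## INTRODUCTION

**1.** This paper determines how much stability a convex minimization problem retains when second order information is available only for the problem and for its dual, taken separately.

Let $X$ and $Y$ be Euclidean spaces, and let $U$ and $V$ be proper lower semicontinuous convex functions on $X$ and $Y$. A parameter $\pi=(p,y,A)\in X\times Y\times L(X,Y)$ determines the primal and dual objectives

$$
\begin{aligned}
\Phi_\pi(x)&=U(x)+V(Ax+y)-\langle p,x\rangle,\\
\Psi_\pi(q)&=U^*(p-A^*q)+V^*(q)-\langle q,y\rangle .
\end{aligned}\tag{1}
$$

As in Aubin [1], $F^{-1}(\pi)$ is the set of pairs $(x,q)$ such that

$$
p\in\partial U(x)+A^*q,\qquad y\in -Ax+\partial V^*(q).\tag{2}
$$

When it is nonempty, it equals $\operatorname{argmin}\Phi_\pi\times\operatorname{argmin}\Psi_\pi$. We fix $\pi_0=(p_0,y_0,A_0)$ and $(x_0,q_0)\in F^{-1}(\pi_0)$.

Aubin [1, Section 5] proved that $F^{-1}$ is pseudo-Lipschitz around this point when a block matrix coupling the generalized second derivatives of $U$ and $V^*$ is surjective. In a remark, he explains that he could not carry out the argument after eliminating $q$ from (2).

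Elimination of one unknown or the other leads to the two problems (1). The natural second order condition on them is quadratic growth. We say that *growth holds at $\pi$*, with constants $\mu,\nu,\rho>0$, if every $(\bar x,\bar q)\in F^{-1}(\pi)$ satisfies

$$
\begin{aligned}
\Phi_\pi(x)&\ge\Phi_\pi(\bar x)+\tfrac\mu2|x-\bar x|^2&&\text{for }|x-\bar x|\le\rho,\\
\Psi_\pi(q)&\ge\Psi_\pi(\bar q)+\tfrac\nu2|q-\bar q|^2&&\text{for }|q-\bar q|\le\rho .
\end{aligned}\tag{3}
$$

We consider two assumptions.

- **(G)** Growth holds at $\pi_0$.
- **(UG)** Growth holds with fixed constants at all $(p,y,A_0)$ near $\pi_0$.

Both are necessary for Aubin's conclusion, and for quadratic data both are sufficient. This raises three questions.

a) Do they imply Lipschitz behavior in general?

b) If not, what is the exact worst case?

c) For which classes of data are they sufficient?

**2.** The answer to a) is negative, already for $X=\mathbb R$ and $Y=\mathbb R^2$. Let $h=1.1996\ldots$ be the positive root of $h\tanh h=1$, and put

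$$
\kappa:=\sinh h=\frac{\cosh h}{h}=\min_{u>0}\frac{\cosh u}{u}=1.5088\ldots\tag{4}
$$

This number is the reciprocal of the Laplace limit. We construct a problem that satisfies (G) with $\mu=\nu=1$, and (UG) with smaller constants, whose solution along a line of perturbations of $y$ is exactly

$$
x(t)=\kappa\,t\log(1/|t|).
$$

Its two nominal objectives are quadratic on their domains, and each has a surjective second derivative in Aubin's sense.

This example also answers b). Under (G), a perturbation of $y$ of size $t$ never moves the solution by more than $(\kappa/\sqrt{\mu\nu})\,t\log(1/t)+O(t)$, in any dimension. Under (UG), the estimate holds between any two nearby values of $y$, with $\kappa$ replaced by $1/2$. A second example attains that constant. For growth of orders $\alpha,\beta>1$ we find the sharp modulus up to a constant factor. It contains a logarithm exactly when $1/\alpha+1/\beta=1$.

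As for c), let $U$ and $V$ be semialgebraic. Then (G) is equivalent to a Lipschitz estimate at $\pi_0$, and (UG) is equivalent to Aubin's conclusion. This extends to all data representable by linear, second order, semidefinite and power cones. The first equivalence fails for a function represented by four exponential cones. For arbitrary convex data, Aubin's conclusion is equivalent to growth that is uniform in $A$ as well.

**3.** It is classical that primal growth and a constraint qualification give the Hölder exponent $1/2$ (Bonnans and Shapiro [1, Chapter 4]). Benko and Rockafellar [2, Example 3.2] show that even strong convexity does not ensure Lipschitz dependence. Exact criteria for Lipschitz behavior in terms of generalized derivatives are given by Benko and Rockafellar [1] and by Gfrerer and Outrata [1].

The results closest to ours split Lipschitz behavior into a primal condition and a dual condition, under structural hypotheses. They concern smoothly reducible constraints (Bonnans and Shapiro [1, Chapter 5], Ding, Sun and Zhang [1]), linear or quadratic semidefinite programs (Chan and Sun [1], Han, Sun and Zhang [1]), or an additional growth property of the outer function (Nghia and Pham [1]). We show that (G) and (UG) need some such hypothesis, that semialgebraicity alone is enough, and how much is lost with no hypothesis.

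Under (UG), the order $t\log(1/t)$ could be deduced from the gradient estimate for functions with bounded Laplacian (Gilbarg and Trudinger [1, Chapter 3]). Our contribution to that upper bound is the exact constant. The first two examples refine the function $uv\log(u^2+v^2)$, familiar from that theory. Under (G), the value function need not be differentiable, and a different argument is required. Logarithmic error bounds for exponential cone *feasibility* problems were found by Lindstrom, Lourenço and Pong [1].

**4.** Our argument compares the response of $x$ to a change of $y$ with the response of $q$ to a change of $p$. For smooth problems these responses are adjoint up to sign, so they have the same norm. In general, Fenchel's inequality bounds the difference of their sizes, even when they are measured at different scales. Alternating between them while the scale increases produces the logarithm, and the best ratio between successive scales is $e^h$.

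**5.** Section 1 contains the reductions. Sections 2 and 3 prove the upper bounds under (G) and (UG). Section 4 constructs the extremal problems. Section 5 describes when the logarithm disappears.

## 1. REDUCTION TO A SINGLE CONVEX FUNCTION

We write $z=(x,q)$, $z_0=(x_0,q_0)$, $\pi-\pi_0=(\delta p,\delta y,\delta A)$ and $|\pi-\pi_0|=|\delta p|+|\delta y|+\|\delta A\|$. The letter $C$ denotes constants that may depend on the problem but not on the perturbation.

For every $B\in L(X,Y)$, the definition of $F^{-1}$ gives

$$
(x,q)\in F^{-1}(p,y,A)\iff (x,q)\in F^{-1}(p+B^*q,\;y-Bx,\;A+B).\tag{1}
$$

Suppose that growth holds at two parameters whose solutions are within $\rho$ of each other. Adding the two growth inequalities gives

$$
\begin{aligned}
\langle p-p',x-x'\rangle&\ge\mu|x-x'|^2&&\text{if the parameters differ only in }p,\\
\langle y-y',q-q'\rangle&\ge\nu|q-q'|^2&&\text{if they differ only in }y .
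\end{aligned}\tag{2}
$$

The map $F^{-1}(\cdot,\cdot,A_0)$ is maximal monotone, because its inverse is $\partial U\times\partial V^*$ plus a skew linear operator. We use two standard facts about such maps in finite dimension.

- A point where the value is nonempty and bounded is interior to the domain, and the map is locally bounded there (Rockafellar and Wets [1, Chapter 12]).
- If the map is pseudo-Lipschitz around a point of its graph, it has a single-valued Lipschitz localization there (Dontchev and Rockafellar [1, Theorem 3G.5]).

**Definition 1.** The map $F^{-1}$ is *Lipschitz at* $\pi_0$ if, for $\pi$ near $\pi_0$, the set $F^{-1}(\pi)$ is nonempty and all its elements satisfy $|z-z_0|\le C|\pi-\pi_0|$. It is *Lipschitz around* $\pi_0$ if it is single-valued and Lipschitz on a neighborhood of $\pi_0$. ▲

The first property is also called robust isolated calmness.

**Lemma 1.** Suppose that $F^{-1}(\pi_0)=\{z_0\}$, as is the case under (G). Then $F^{-1}(\pi)$ is nonempty for $\pi$ near $\pi_0$, and its elements tend uniformly to $z_0$ as $\pi\to\pi_0$. ▲

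*Proof.* For $A=A_0$, this follows from the first fact above and the closedness of the graph. Now fix $\varepsilon>0$. When $\pi$ is close to $\pi_0$, the map

$$
(x,q)\mapsto F^{-1}(p-\delta A^*q,\;y+\delta A\,x,\;A_0)
$$

sends the closed ball of radius $\varepsilon$ about $z_0$ into the ball of radius $\varepsilon/2$. It has a closed graph and nonempty convex values, so Kakutani's theorem provides a fixed point. By (1), the set $F^{-1}(\pi)$ meets the larger ball, and does so only inside the smaller one. Being convex, it lies in the smaller ball. ■

**Lemma 2.** If $F^{-1}$ is Lipschitz at $\pi_0$, then (G) holds. Moreover, the following are equivalent:

i) $F^{-1}$ is pseudo-Lipschitz around $(\pi_0,z_0)$;

ii) $F^{-1}(\cdot,\cdot,A_0)$ is single-valued and Lipschitz near $(p_0,y_0)$;

iii) $F^{-1}$ is Lipschitz around $\pi_0$.

They imply that growth holds with fixed constants at all $\pi$ near $\pi_0$. ▲

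*Proof.* The second fact above and the convexity of the values show that i) implies ii). Assume ii). By Lemma 1 and (1), solutions $z,z'$ for nearby parameters $\pi,\pi'$ exist and satisfy

$$
|z-z'|\le C|\pi-\pi'|+C\|\delta A\|\,|z-z'|.
$$

The last term can be absorbed, which gives iii). Clearly iii) implies i).

The growth assertions follow from a known argument (compare Aragón Artacho and Geoffroy [1]). Let $\bar x$ minimize a proper lower semicontinuous convex function $g$. Suppose that for $|e|\le\varepsilon$, all minimizers of $g-\langle e,\cdot\rangle$ lie within $\ell|e|$ of $\bar x$.

Given $u$ with $|u-\bar x|\le\ell\varepsilon$, let $x$ minimize $g+|\cdot-u|^2/(2\ell)$. Then $|u-x|\le|u-\bar x|$, and $e=(u-x)/\ell$ belongs to $\partial g(x)$. Hence $|x-\bar x|\le|u-x|$, and

$$
g(u)-g(\bar x)\ge g(u)-g(x)\ge\frac{|u-x|^2}{\ell}\ge\frac{|u-\bar x|^2}{4\ell}.
$$

Apply this to $\Phi_\pi$, which is tilted by varying $p$, and to $\Psi_\pi$, which is tilted by varying $y$. ■

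We now move the nominal point to the origin. The function $f_0(x,y)=U(x)+V(A_0x+y)$ has the conjugate $U^*(p-A_0^*q)+V^*(q)$. Put

$$
f(x,y):=f_0(x_0+x,y_0+y)-f_0(x_0,y_0)-\langle p_0,x\rangle-\langle q_0,y\rangle .
$$

Then $f\ge0$, $f^*\ge0$, and

$$
f(x,0)=\Phi_{\pi_0}(x_0+x)-\Phi_{\pi_0}(x_0),\qquad
f^*(0,q)=\Psi_{\pi_0}(q_0+q)-\Psi_{\pi_0}(q_0).\tag{3}
$$

The translated solution map $S(p,y):=F^{-1}(p_0+p,y_0+y,A_0)-z_0$ is described by

$$
(x,q)\in S(p,y)\iff f(x,y)+f^*(p,q)=\langle p,x\rangle+\langle q,y\rangle .\tag{4}
$$

When studying $S$ we may take $\mu=\nu=1$, by passing to the variables

$$
\sqrt\mu\,x,\qquad p/\sqrt\mu,\qquad \sqrt\nu\,q,\qquad y/\sqrt\nu .\tag{5}
$$

## 2. THE ESTIMATE AT THE NOMINAL PARAMETER

**Theorem 1.** Assume (G). If $t=|\pi-\pi_0|>0$ is small, then $F^{-1}(\pi)$ is nonempty and each of its elements satisfies

$$
\begin{aligned}
|x-x_0|&\le\frac{\kappa}{\sqrt{\mu\nu}}\,|\delta y+\delta A\,x_0|\,\log\frac1t+Ct,\\
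|q-q_0|&\le\frac{\kappa}{\sqrt{\mu\nu}}\,|\delta p-\delta A^*q_0|\,\log\frac1t+Ct .
\end{aligned}
$$

▲

For other orders of growth, let $\alpha,\beta>1$ have conjugate exponents $\alpha',\beta'$. Put $\theta=\beta'/\alpha$ and

$$
\omega(t):=\begin{cases}
t^{\theta}&\text{if }1/\alpha+1/\beta<1,\\
t\log(1/t)&\text{if }1/\alpha+1/\beta=1,\\
t&\text{if }1/\alpha+1/\beta>1,
\end{cases}\tag{1}
$$

with $\omega(0)=0$. The three cases correspond to $\theta<1$, $\theta=1$ and $\theta>1$.

**Theorem 2.** Assume that $f(x,0)\ge c|x|^\alpha$ and $f^*(0,q)\ge c|q|^\beta$ near the origin, for some $c>0$. For small $(p,y)$, the set $S(p,y)$ is nonempty and its elements satisfy

$$
|x|\le C\big(|p|^{1/(\alpha-1)}+\omega(|y|)\big).
$$

The same holds after exchanging $(x,p,\alpha)$ and $(q,y,\beta)$. ▲

Both theorems follow from two lemmas on general growth functions. Let $\varphi,\psi:[0,\infty)\to[0,\infty)$ be convex and vanish at $0$. Write $\varphi^*(r)=\sup_{a\ge0}(ar-\varphi(a))$, and similarly for $\psi$. Assume that $S(0,0)=\{0\}$ and

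$$
f(x,0)\ge\varphi^*(|x|),\qquad f^*(0,q)\ge\psi^*(|q|)\qquad\text{for }|x|,|q|\le\rho .\tag{2}
$$

By Lemma 1.1, there is $R>0$ such that, for $|p|,|y|\le R$, the set $S(p,y)$ is nonempty and its elements satisfy $|x|,|q|\le\rho$. For $a,b\in(0,R]$, we measure the two responses by

$$
\begin{aligned}
m(b)&:=\sup\{|x|/b:\ (x,q)\in S(0,y),\ |y|=b\},\\
n(a)&:=\sup\{|q|/a:\ (x,q)\in S(p,0),\ |p|=a\}.
\end{aligned}
$$

In particular, $m(b)\le\rho/b$ and $n(a)\le\rho/a$.

**Lemma 1.** For all $a,b\in(0,R]$,

$$
|m(b)-n(a)|\le\frac{\varphi(a)+\psi(b)}{ab}.\tag{3}
$$

▲

*Proof.* Let $|p|,|y|\le R$, $(x,\tilde q)\in S(0,y)$ and $(\tilde x,q)\in S(p,0)$. Formulas (1.4) and (2) give

$$
\begin{aligned}
f(x,y)&=\langle\tilde q,y\rangle-f^*(0,\tilde q)\le\psi(|y|),\\
f^*(p,q)&=\langle p,\tilde x\rangle-f(\tilde x,0)\le\varphi(|p|).
\end{aligned}\tag{4}
$$

By Fenchel's inequality,

$$
\langle p,x\rangle+\langle q,y\rangle\le\varphi(|p|)+\psi(|y|).\tag{5}
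$$

Given $y$ and $x$ with $|y|=b$, choose $p$ with $|p|=a$ and $\langle p,x\rangle=a|x|$. Then (5) yields

$$
a|x|\le ab\,n(a)+\varphi(a)+\psi(b).
$$

Taking the supremum bounds $m(b)-n(a)$. The bound on $n(a)-m(b)$ is symmetric. ■

The next lemma handles simultaneous changes of $p$ and $y$.

**Lemma 2.** Let $|p|,|y|\le R/2$, $(x,q)\in S(p,y)$ and $\tau=\varphi(2|p|)+\psi(2|y|)$. For all $a,b\in(0,R]$,

$$
|x|\le\frac{3\tau+\varphi(a)}{a}+n(a)|y|,\qquad
|q|\le\frac{3\tau+\psi(b)}{b}+m(b)|p| .
$$

▲

*Proof.* For $|p'|,|y'|\le R$, let $\xi(y')$ be the first component of an element of $S(0,y')$. Let $\eta(p')$ be the second component of an element of $S(p',0)$. Set

$$
\Gamma(p',y')=\langle p',\xi(y')\rangle+\langle\eta(p'),y'\rangle .
$$

The four numbers $\Gamma(\pm2p,\pm2y)$ have sum zero, and each is at most $\tau$ by (5). Hence $\Gamma(2p,2y)\ge-3\tau$.

Let $g$ be the common value of the two sides of the equality in (1.4). By Fenchel's inequality and (4),

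$$
\begin{aligned}
\langle2p,x\rangle+\langle\eta(2p),y\rangle&\le f(x,y)+\varphi(2|p|),\\
\langle p,\xi(2y)\rangle+\langle q,2y\rangle&\le f^*(p,q)+\psi(2|y|).
\end{aligned}
$$

Their sum reads $2g+\frac12\Gamma(2p,2y)\le g+\tau$, so $g\le3\tau$. Since $f$ and $f^*$ are nonnegative, both $f(x,y)$ and $f^*(p,q)$ are at most $3\tau$.

Choose $p'$ with $|p'|=a$ and $\langle p',x\rangle=a|x|$. Then

$$
a|x|+\langle\eta(p'),y\rangle\le f(x,y)+f^*(p',\eta(p'))\le3\tau+\varphi(a).
$$

This proves the first inequality, and the second is symmetric. ■

*Proof of Theorem 1.* a) Normalize $\mu=\nu=1$ and take $\varphi(a)=\psi(a)=a^2/2$. The right side of (3) is then $\cosh(\log(a/b))$. Thus $M=\max(m,n)$ satisfies

$$
M(a)\le M(e^ha)+\cosh h=M(e^ha)+\kappa h\qquad\text{whenever }e^ha\le R .
$$

Iterating until the argument lies in $(e^{-h}R,R]$ gives

$$
M(a)\le\kappa\log(R/a)+\rho e^h/R .
$$

Apply Lemma 2 with $a=b=\sigma:=|p|+|y|>0$, noting that $\tau\le2\sigma^2$. After undoing the normalization, we find that for small $\sigma$ all $(x,q)\in S(p,y)$ satisfy

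$$
|x|\le\frac{\kappa|y|}{\sqrt{\mu\nu}}\log\frac1\sigma+C\sigma,\qquad
|q|\le\frac{\kappa|p|}{\sqrt{\mu\nu}}\log\frac1\sigma+C\sigma .\tag{6}
$$

b) Now let $z=(x,q)\in F^{-1}(\pi)$. Such pairs exist and are close to $z_0$ by Lemma 1.1. By (1.1), $z-z_0\in S(\hat p,\hat y)$, where

$$
\hat p=\delta p-\delta A^*q,\qquad \hat y=\delta y+\delta A\,x .
$$

We have $\sigma:=|\hat p|+|\hat y|\le Ct$, and we may assume $\sigma>0$. Since $|\hat y|\log(t/\sigma)\le t$, estimate (6) gives

$$
|x-x_0|\le\frac{\kappa|\hat y|}{\sqrt{\mu\nu}}\log\frac1t+Ct .
$$

In particular $|x-x_0|\le Ct\log(1/t)$. So $\hat y$ differs from $\delta y+\delta A\,x_0$ by at most $Ct^2\log(1/t)$, and the resulting error is absorbed in $Ct$. The multiplier is treated in the same way. ■

*Proof of Theorem 2.* Condition (2) holds with $\varphi(a)=Ka^{\alpha'}$ and $\psi(b)=Kb^{\beta'}$ for large $K$. Put $a(b)=b^{\beta'/\alpha'}$. Lemma 1, applied at $(a(b),b)$ and at $(a(b),2b)$, gives for small $b$

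$$
|m(b)-n(a(b))|\le Cb^{\theta-1},\qquad m(b)\le m(2b)+Cb^{\theta-1}.
$$

Summing over dyadic scales shows that $m(b)$ and $n(a(b))$ are at most $C\omega(b)/b$.

Given a small $(p,y)\ne0$, use Lemma 2 with $b=\max(|y|,|p|^{\alpha'/\beta'})$ and $a=a(b)$. Then $\tau\le Cb^{\beta'}$, and so

$$
|x|\le Cb^\theta+C|y|\,\omega(b)/b .
$$

Here $b^\theta\le|p|^{1/(\alpha-1)}+|y|^\theta$ and $|y|^\theta\le C\omega(|y|)$. Since $\omega(b)/b$ is nonincreasing, the result follows. ■

**Remark.** Consider the minimization of $x_1+x_1^2+x_2^2$ subject to $\begin{pmatrix}x_1&t\\ t&x_2\end{pmatrix}\succeq0$. Its solution moves like $|t|^{2/3}$ (compare Bonnans and Shapiro [1, Example 4.54]). At $t=0$, the dual objective is $((Q_{11}-1)^2+Q_{22}^2)/4$ on the matrices $Q\succeq0$. It has growth of order $4$, because $Q_{12}^2\le Q_{11}Q_{22}$. Theorem 2 with $\alpha=2$ and $\beta=4$ gives exactly the exponent $2/3$.

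## 3. THE ESTIMATE BETWEEN TWO PERTURBED PROBLEMS

**Theorem 1.** Assume (UG). Then $F^{-1}(\cdot,\cdot,A_0)$ is single-valued near $(p_0,y_0)$. Its values at any two points $(p,y)$ and $(p',y')$ of a small neighborhood satisfy

$$
\begin{aligned}
|x-x'|&\le\frac{|y-y'|}{2\sqrt{\mu\nu}}\log\frac1{|y-y'|}+C\big(|p-p'|+|y-y'|\big),\\
|q-q'|&\le\frac{|p-p'|}{2\sqrt{\mu\nu}}\log\frac1{|p-p'|}+C\big(|p-p'|+|y-y'|\big),
\end{aligned}
$$

where $0\log(1/0)=0$. ▲

*Proof.* a) We work with $S$ and normalize $\mu=\nu=1$. By Lemma 1.1 and growth, $S$ is single-valued and bounded on a set $|p|,|y|<3R$. Its graph is closed, so it is continuous there. For small $R$, (1.2) shows that $x(p,y)$ is monotone and $1$-Lipschitz in $p$, and that $q(p,y)$ is monotone and $1$-Lipschitz in $y$.

By (1.4), we may define

$$
w(p,y):=\max_x\big(\langle p,x\rangle-f(x,y)\big)=\min_q\big(f^*(p,q)-\langle q,y\rangle\big).
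$$

This function is convex in $p$ with subgradient $x(p,y)$, and concave in $y$ with supergradient $-q(p,y)$. Both are continuous, so $w$ is $C^1$ and $\nabla w=(x,-q)$.

b) By symmetry and the Lipschitz bounds in a), it suffices to estimate $x(p,y)-x(p,y')$ for $|p|,|y|,|y'|\le R$ and $y\ne y'$. Write $y=\bar y+r_0d$ and $y'=\bar y-r_0d$, with $|d|=1$ and $0<r_0\le R$. Fix a unit vector $e$. For $|u|,|v|\le R$, set

$$
\begin{aligned}
g(u,v)&=w(p+ue,\bar y+vd)-\tfrac14u^2+\tfrac14v^2,\\
W(u,v)&=\tfrac14\big(g(u,v)-g(-u,v)-g(u,-v)+g(-u,-v)\big).
\end{aligned}
$$

By a), $g_u$ is $\frac12$-Lipschitz in $u$ and $g_v$ is $\frac12$-Lipschitz in $v$. The same holds for $W$, which also vanishes on both axes. Integrating along the upper and right sides of the square $[0,r]^2$, we see that each of the numbers

$$
rW_u(r,r),\qquad rW_v(r,r),\qquad rW_u(0,r)
$$

differs from $W(r,r)$ by at most $r^2/4$. The first two comparisons give

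$$
\left|\frac{d}{dr}\frac{W(r,r)}{r^2}\right|
=\frac{|rW_u(r,r)+rW_v(r,r)-2W(r,r)|}{r^3}\le\frac1{2r}.
$$

Integrate from $r_0$ to $R$ and use the third comparison. This yields

$$
\frac{|W_u(0,r_0)|}{r_0}\le\frac12\log\frac R{r_0}+\frac{|W(R,R)|}{R^2}+\frac14 .
$$

The left side equals $|\langle e,x(p,y)-x(p,y')\rangle|/|y-y'|$. The number $W(R,R)$ is bounded independently of $p,\bar y,e,d$. Taking the supremum over $e$ finishes the proof. ■

## 4. EXTREMAL PROBLEMS

Throughout this section,

$$
X=\mathbb R,\qquad Y=\mathbb R^2,\qquad U=0,\qquad A_0x=(x,0),\qquad \pi_0=(0,0,A_0).\tag{1}
$$

For $A=A_0$, the problem is thus to minimize $V(x+y_1,y_2)-px$. We write $\pi_t=(0,(0,t),A_0)$.

**Theorem 1.** There is a proper lower semicontinuous convex function $V$ with the following properties.

i) $\Phi_{\pi_0}(x)=x^2/2$, while $\Psi_{\pi_0}(q)$ equals $q_2^2/2$ for $q_1=0$ and $+\infty$ otherwise. In particular, (G) holds with $\mu=\nu=1$.

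ii) (UG) holds with $\mu=\nu=1/7$.

iii) For $t\ne0$, the unique solution at $\pi_t$ is $x=\kappa\,t\log(1/|t|)$.

iv) Every neighborhood of $\pi_0$ contains a parameter, with $A\ne A_0$, at which there is a nontrivial segment of solutions. ▲

So no smaller constant can replace $\kappa$ in Theorem 2.1, and Theorem 3.1 cannot be extended to all operators near $A_0$. By i), the graphs of $\partial\Phi_{\pi_0}$ and $\partial\Psi_{\pi_0}$ are linear subspaces with full range. Hence the second derivatives of both objectives, as defined by Aubin, are surjective.

**Theorem 2.** There is a $V$ for which growth holds with $\mu=\nu=1$ at every $(p,y,A_0)$, and the solution at $\pi_t$ is $\frac12\,t\log(1/|t|)$. There is another $V$, with the same growth property, such that $F^{-1}$ is not pseudo-Lipschitz around any point of its graph with $A=A_0$ and $p^2+y_2^2<1$. ▲

**Theorem 3.** For all $\alpha,\beta>1$ there is a $V$ satisfying the hypothesis of Theorem 2.2, with $z_0=0$, such that for some $c>0$ and all small $t>0$ the number $c\,\omega(t)$ is a solution at $\pi_t$. ▲

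For the first two theorems we prescribe the value function.

**Lemma 1.** Let $w(p,v)$ be a $C^1$ function on $\mathbb R^2$, convex in $p$ and concave in $v$. Suppose that $w_p$ is $L$-Lipschitz in $p$ and that $w_v$ is $L$-Lipschitz in $v$. Then

$$
V(u,v):=\sup_p\big(pu-w(p,v)\big)
$$

is proper, lower semicontinuous and convex, and

$$
q\in\partial V(u,v)\iff u=w_p(q_1,v)\ \text{ and }\ q_2=-w_v(q_1,v).\tag{2}
$$

At every $(p,y,A_0)$, growth holds with $\mu=\nu=1/L$, and the unique solution is

$$
x=w_p(p,y_2)-y_1,\qquad q=\big(p,-w_v(p,y_2)\big).\tag{3}
$$

▲

*Proof.* The function $V$ is a supremum of continuous convex functions of $(u,v)$. It is finite at the points $(w_p(p,v),v)$. Biconjugation gives $\sup_u(pu-V(u,v))=w(p,v)$, and hence

$$
V(\cdot,v)=w(\cdot,v)^*,\qquad V^*(p,\cdot)=(-w(p,\cdot))^* .\tag{4}
$$

Maximizing $q_1u+q_2v-V(u,v)$ first in $u$ and then in $v$ gives (2), and (3) follows.

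The conjugate of a convex function with an $L$-Lipschitz derivative is strongly convex with modulus $1/L$. By (4), this applies to the primal objective. It also applies to the dual objective, whose domain lies in the line $q_1=p$. ■

*Proof of Theorem 1.* Let $\Sigma$ be the double sector $\{p\ne0,\ -e^h\le v/p\le e^{-h}\}$. Define $w(0,0)=0$ and

$$
w(p,v)=\begin{cases}
\ \ \frac12p^2-\kappa\,pv\log|p|&\text{on }\Sigma,\\[2pt]
-\frac12v^2-\kappa\,pv\log|v|&\text{elsewhere}.
\end{cases}\tag{5}
$$

a) We check that $w$ is $C^1$. The difference of the two expressions in (5) is $pv\,\gamma(v/p)$, where

$$
\gamma(s)=\tfrac12(s+1/s)+\kappa\log|s|,\qquad s\gamma'(s)=\tfrac12(s-1/s)+\kappa .
$$

At the two boundary slopes $s=e^{-h}$ and $s=-e^h$, we have

$$
\gamma(s)=\pm(\cosh h-\kappa h)=0,\qquad s\gamma'(s)=\kappa-\sinh h=0 .
$$

Thus values and gradients match on the boundary of $\Sigma$. At distance $r$ from the origin, $w=O(r^2\log(1/r))$ and $\nabla w=O(r\log(1/r))$. So $w$ is also $C^1$ at the origin.

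b) Inside $\Sigma$, we have $w_{vv}=0$ and $w_{pp}=1-\kappa v/p$. Outside its closure, we have $w_{pp}=0$ and $-w_{vv}=1+\kappa p/v$, with $-e^{-h}<p/v<e^h$. In both cases the nonzero quantity lies in

$$
[\,1-\kappa e^{-h},\ 1+\kappa e^h\,]\subset[\tfrac12,7].
$$

Each horizontal or vertical line meets the boundary of $\Sigma$ in at most two points. Therefore Lemma 1 applies with $L=7$, which proves ii).

c) We have $w(p,0)=p^2/2$ and $w(0,v)=-v^2/2$, so i) follows from (4). Also $w_p(0,t)=\kappa t\log(1/|t|)$, so iii) follows from (3).

d) For $0<\sigma<1/e$, put

$$
b=\frac1{\kappa(\log(1/\sigma)-1)},\qquad Ax=(x,bx),\qquad y=(\sigma,0),
$$

and let $q=(\sigma,\kappa\sigma\log\sigma)$ and $p=A^*q$. By (2) and (5), $q\in\partial V(\sigma+v/b,\,v)$ for every $v\in[-e^h\sigma,e^{-h}\sigma]$. Hence all the points $x=v/b$ are solutions at $(p,y,A)$. This parameter tends to $\pi_0$ as $\sigma\to0$, which proves iv). ■

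*Proof of Theorem 2.* Write $N=\max(|p|,|v|)$ and $k=\min(|p|,|v|)$. Define $w(0,0)=0$ and

$$
w(p,v)=\tfrac14(p^2-v^2)-\tfrac12\,pv\log N-\tfrac14\operatorname{sgn}(pv)\,k^2 .
$$

Differentiating in the regions $|p|<|v|$ and $|v|<|p|$ gives

$$
\begin{aligned}
w_p&=\tfrac12\big(p-v\log N-k\operatorname{sgn}v\big),\\
w_v&=-\tfrac12\big(v+p\log N+k\operatorname{sgn}p\big).
\end{aligned}
$$

These expressions extend continuously to the whole plane, so $w$ is $C^1$.

In the two regions, $w_{pp}$ equals $\frac12(1-\operatorname{sgn}(pv))$ and $\frac12(1-v/p)$ respectively. Similarly, $-w_{vv}$ equals $\frac12(1+p/v)$ and $\frac12(1+\operatorname{sgn}(pv))$. All these values lie in $[0,1]$, so Lemma 1 applies with $L=1$. Since $w_p(0,t)=\frac12t\log(1/|t|)$, the first assertion follows.

For the second, let $(p_j,v_j)_{j\ge1}$ be dense in the unit disc, and put

$$
\tilde w(p,v)=\sum_j2^{-j}\,w(p-p_j,v-v_j).
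$$

The series and its gradient converge locally uniformly, and Lemma 1 applies to $\tilde w$ with $L=1$. Off the diagonals, $\partial_vw_p=-\frac12(\log N+1)$, which is at least $-2$ when $N\le3$. Hence, for $0<t<1$,

$$
\frac{\tilde w_p(p_j,v_j+t)-\tilde w_p(p_j,v_j)}{t}\ge2^{-j-1}\log\frac1t-2 .
$$

So $\tilde w_p$ is Lipschitz on no nonempty open subset of the disc. Formula (3) and Lemma 1.2 finish the proof. ■

Theorem 3 rests on a converse to Lemma 2.1, valid for arbitrary growth functions.

**Lemma 2.** Let $\varphi,\psi$ be as in Section 2. Let $m,n$ be any real functions on $(0,\infty)$ that satisfy (2.3) for all $a,b>0$. Then

$$
V(u,v):=\max\Big\{\psi(|v|),\ \sup_{p\ne0}\big(pu-n(|p|)\,pv-\varphi(|p|)\big)\Big\}
$$

is proper, lower semicontinuous and convex, and its minimum is $V(0,0)=0$. It satisfies $V(u,0)=\varphi^*(|u|)$ and $V^*(0,q_2)=\psi^*(|q_2|)$. For $v\neq0$, the point $u=m(|v|)v$ minimizes $V(\cdot,v)$. ▲

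*Proof.* Convexity, lower semicontinuity, nonnegativity and the formula for $V(u,0)$ are immediate. At $u=m(|v|)v$, the expression under the supremum is

$$
pv\big(m(|v|)-n(|p|)\big)-\varphi(|p|),
$$

which is at most $\psi(|v|)$ by (2.3). Thus $\min_uV(u,v)=\psi(|v|)$, and the minimum is attained at that point. Taking the conjugate in $v$ gives $V^*(0,q_2)$. ■

*Proof of Theorem 3.* Take $\varphi(a)=a^{\alpha'}$ and $\psi(b)=b^{\beta'}$. Their conjugates are positive multiples of the powers $\alpha$ and $\beta$. By Lemma 2, it suffices to satisfy (2.3) with $m(b)=c\,\omega(b)/b$.

If $\theta>1$, take $m=n=1$.

If $\theta<1$, take $m(b)=b^{\theta-1}$ and $n=0$. Young's inequality gives $ab^\theta\le a^{\alpha'}+b^{\beta'}$, which is (2.3).

If $\theta=1$, then $\beta'=\alpha$. With $\varepsilon=1/(\alpha+\alpha')$, take $m(b)=-\varepsilon\alpha\log b$ and $n(a)=-\varepsilon\alpha'\log a$. In terms of $s=a^{\alpha'}/b^\alpha$, condition (2.3) reads

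$$
\varepsilon|\log s|\le s^{1/\alpha}+s^{-1/\alpha'} .
$$

It holds because $\log s\le\alpha s^{1/\alpha}$ and $-\log s\le\alpha's^{-1/\alpha'}$. ■

## 5. WHEN THE LOGARITHM DISAPPEARS

We refer to van den Dries and Miller [1] for o-minimal structures on the real field. Such a structure is *polynomially bounded* if every definable function of one variable is bounded at infinity by a power. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure obtained by adjoining all real powers (Miller [2]).

We use the dichotomy of Miller [1]. An o-minimal structure that is not polynomially bounded defines the exponential function. In a polynomially bounded structure, a definable function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic there to $ct^\lambda$, with $c\ne0$ and $\lambda\in\mathbb R$.

**Theorem 1.** For an o-minimal structure on the real field, the following are equivalent.

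i) The structure is polynomially bounded.

ii) For all definable $U,V$ and all $(\pi_0,z_0)$ in the graph of $F^{-1}$, condition (G) holds if and only if $F^{-1}$ is Lipschitz at $\pi_0$.

iii) For all such data, (UG) holds if and only if $F^{-1}$ is pseudo-Lipschitz around $(\pi_0,z_0)$. ▲

*Proof.* The growth conditions are always necessary, by Lemma 1.2.

Assume i). The graph of $F^{-1}$ is given by a first order formula in $U$ and $V$, so it is definable. Under (G), put

$$
\omega_1(t)=\sup\{|z-z_0|:\ z\in F^{-1}(\pi),\ |\pi-\pi_0|\le t\}.
$$

Under (UG), fix a small closed ball $D$ about the origin and put

$$
\omega_2(t)=\sup\{|S(\zeta)-S(\zeta')|:\ \zeta,\zeta'\in D,\ |\zeta-\zeta'|\le t\}.
$$

These functions are definable. They are $O(t\log(1/t))$ by Theorems 2.1 and 3.1. If one of them is asymptotic to $ct^\lambda$, this forces $\lambda\ge1$. So each is $O(t)$. This gives ii), and by Lemma 1.2 it also gives iii).

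If i) fails, the logarithm is definable. Then so is the function $V$ of Theorem 4.1, which violates both ii) and iii). ■

**Example 1.** Suppose that the epigraphs of $U$ and $V$ are projections of affine sections of products of orthants, second order cones, semidefinite cones and power cones. They are then definable in a polynomially bounded structure, so both equivalences hold. We show that the first fails if we also admit the exponential cone

$$
K=\operatorname{cl}\{(a,b,c):\ b>0,\ be^{a/b}\le c\}.
$$

In the setting (4.1), let $V(u,v)$ be the infimum of $\tau_1+\tau_2$ subject to

$$
u=u_1-u_2,\qquad v=v_1-v_2,\qquad (u_i,v_i,\tau_i)\in K,\qquad(-u_i,v_i,1)\in K .
$$

For $v_i>0$, the two conic constraints say

$$
v_i\log v_i\le u_i\le v_i\log(\tau_i/v_i).
$$

For $v_i=0$, they say $u_i=0$ and $\tau_i\ge0$. In both cases $\tau_i\ge v_i^2$. The sublevel sets of $\tau_1+\tau_2$ under the conic constraints are therefore compact. So $V$ is lower semicontinuous and convex, the infimum is attained when finite, and $V\ge V(0,0)=0$.

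Suppose that $v=0$, and put $\tau=\tau_1+\tau_2$. Either $v_1=v_2=0$ and $u=0$, or

$$
|u|\le v_1\log(\tau/v_1^2)\le\tfrac2e\sqrt\tau .
$$

Hence $V(u,0)\ge u^2$. In general $\tau\ge v_1^2+v_2^2\ge v^2$, and equality is attainable. So $\min_uV(u,v)=v^2$ and $V^*(0,q_2)=q_2^2/4$. Thus (G) holds.

For $v=t>0$, equality forces $v_1=t$, $v_2=0$ and $\tau_1=t^2$. The unique solution at $\pi_t$ is therefore $x=t\log t$. ■

Finally, the logarithm disappears for all convex data when the growth is also uniform in Aubin's third parameter, the operator $A$.

**Theorem 2.** Let $U$ and $V$ be arbitrary proper lower semicontinuous convex functions. Then $F^{-1}$ is pseudo-Lipschitz around $(\pi_0,z_0)$ if and only if growth holds with fixed constants at all $(p,y,A)$ near $\pi_0$. ▲

*Proof.* Necessity is part of Lemma 1.2. For sufficiency, take solutions at two parameters $(p,y,A_0)$ and $(p',y',A_0)$ near $\pi_0$. They exist and are close to $z_0$ by Lemma 1.1. Denote differences by $\Delta$, and put

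$$
d=|\Delta p|+|\Delta y|,\qquad D=\max(|\Delta x|,|\Delta q|).
$$

Fix $\varepsilon>0$, independent of the two parameters, so small that the shifts (1.1) with $\|B\|\le\varepsilon$ keep them in the region where growth holds. Suppose that $D>d/\varepsilon$.

If $D=|\Delta x|$, choose $B$ with $B\Delta x=\Delta y$ and $\|B\|\le\varepsilon$. The two shifted parameters then differ only in $p$. By (1.2),

$$
\mu D^2\le\langle\Delta p+B^*\Delta q,\Delta x\rangle=\langle\Delta p,\Delta x\rangle+\langle\Delta q,\Delta y\rangle\le dD .
$$

If $D=|\Delta q|$, choose $B$ with $B^*\Delta q=-\Delta p$ and $\|B\|\le\varepsilon$. The shifted parameters then differ only in $y$, and (1.2) gives $\nu D^2\le dD$ in the same way.

In all cases $D\le d/\min(\varepsilon,\mu,\nu)$. This is condition ii) of Lemma 1.2. ■

## REFERENCES

Aragón Artacho, F.J. and M.H. Geoffroy
[1] Characterization of metric regularity of subdifferentials. J. Convex Anal. 15 (2008): 365–380.

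Aubin, J.-P.
[1] Lipschitz behavior of solutions to convex minimization problems. IIASA Working Paper WP-81-76 (1981); Math. Oper. Res. 9 (1984): 87–111. Section numbers refer to the working paper.

Benko, M. and R.T. Rockafellar
[1] Primal-dual stability in local optimality. arXiv:2401.00601.
[2] Variational sufficiency and solution stability in optimization. arXiv:2602.18796.

Bonnans, J.F. and A. Shapiro
[1] Perturbation Analysis of Optimization Problems. Springer (2000).

Chan, Z.X. and D. Sun
[1] Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. 19 (2008): 370–396.

Ding, C., D. Sun and L. Zhang
[1] Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. 27 (2017): 67–90.

Dontchev, A.L. and R.T. Rockafellar
[1] Implicit Functions and Solution Mappings. Second edition. Springer (2014).

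van den Dries, L. and C. Miller
[1] Geometric categories and o-minimal structures. Duke Math. J. 84 (1996): 497–540.

Gfrerer, H. and J.V. Outrata
[1] Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

Gilbarg, D. and N.S. Trudinger
[1] Elliptic Partial Differential Equations of Second Order. Second edition. Springer (1983).

Han, D., D. Sun and L. Zhang
[1] Linear rate convergence of the alternating direction method of multipliers for convex composite programming. Math. Oper. Res. 43 (2018): 622–637.

Lindstrom, S.B., B.F. Lourenço and T.K. Pong
[1] Error bounds, facial residual functions and applications to the exponential cone. Math. Program. 200 (2023): 229–278.

Miller, C.
[1] Exponentiation is hard to avoid. Proc. Amer. Math. Soc. 122 (1994): 257–259.
[2] Expansions of the real field with power functions. Ann. Pure Appl. Logic 68 (1994): 79–94.

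Nghia, T.T.A. and H.N. Pham
[1] Isolated calmness in regularized convex optimization. arXiv:2601.18038.

Rockafellar, R.T. and R.J-B. Wets
[1] Variational Analysis. Springer (1998).
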